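# Removing the damping from the hybrid PRP-HS-LS projection algorithm for monotone equations: the role of the Liu–Storey denominator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid conjugate gradient projection algorithm of Ma and Wang divides by the maximum of the PRP, HS and LS denominators plus a damping term. Its convergence proof uses only the damping term. We remove that term and determine which denominators still guarantee convergence for solvable continuous monotone equations with convex constraints in $\mathbb R^n$. For all line search and relaxation parameters, and every truncation parameter in $(0,1)$, we prove the following: (i) an undamped maximum converges on all such problems if and only if it contains the LS denominator; (ii) the weighted geometric mean of the PRP and LS denominators converges on all such problems if and only if the LS weight is at least $1/2$, and below this threshold it stalls on a piecewise linear strongly monotone equation in the plane, from an open set of starting points; (iii) the PRP-HS maximum converges for locally Lipschitz strictly monotone mappings, although in this class PRP alone can stall and HS alone can divide by zero.

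**Keywords:** constrained monotone equations; hybrid conjugate gradient method; projection method; global convergence; counterexample

**Mathematics Subject Classification:** 65K05, 65H10, 90C56

## 1. Introduction

### 1.1. Background overview

Monotone equations with convex constraints arise in equilibrium models and in signal processing, often at sizes that rule out storing a Jacobian. We consider the problem

$$h(x)=0,\quad x\in H,\tag{1.1}$$

where $H\subseteq\mathbb R^n$ is closed and convex, and $h:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. The norm is Euclidean.

Conjugate gradient (CG) projection methods combine a CG direction $d_k$ with the hyperplane projection of Solodov and Svaiter [2]. The main task in their analysis is to keep $d_k$ from becoming orthogonal to the residual. Cheng [3] and Li and Li [4] did this for Polak–Ribière–Polyak (PRP) type directions under Lipschitz continuity. Those directions depend affinely on $d_{k-1}$, so short steps make their recursion contractive.

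Directions modelled on the memoryless BFGS update contain a correction of Hager–Zhang and Dai–Kou type [5, 6]. For unconstrained optimization, Li proposed three-term versions with the Hestenes–Stiefel (HS) denominator [7] and with the PRP denominator [8]. Related Liu–Storey (LS) type methods were studied for optimization in [9] and for monotone equations in [10].

For a fixed denominator, this correction is quadratic in $d_{k-1}$, and the usual remedy is damping. Yin et al. [11] combined a damping term with the PRP and HS denominators. Ma and Wang [1] added the LS denominator and proved convergence without Lipschitz continuity. See [12] for recent spectral methods without that assumption.

### 1.2. Formulation of search direction

Write $h_k=h(x_k)$, $y_k=h_{k+1}-h_k$ and $s_k=x_{k+1}-x_k$. The direction in [1] is $d_0=-h_0$ and, for $k\ge1$,

$$d_k=-h_k+\left(\frac{h_k^{\mathrm T}y_{k-1}}{\delta_k}-\frac{\|y_{k-1}\|^2h_k^{\mathrm T}d_{k-1}}{\delta_k^2}\right)d_{k-1}+t_k\frac{h_k^{\mathrm T}d_{k-1}}{\delta_k}y_{k-1}.\tag{1.2}$$

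Here $t_k=\min\{\hat t,\max\{0,1-y_{k-1}^{\mathrm T}s_{k-1}/\|y_{k-1}\|^2\}\}$ with $0<\hat t<1$. We set $t_k=0$ if $y_{k-1}=0$. The three classical denominators are

$$\delta_k^{\rm PRP}=\|h_{k-1}\|^2,\qquad \delta_k^{\rm HS}=d_{k-1}^{\mathrm T}y_{k-1},\qquad \delta_k^{\rm LS}=-h_{k-1}^{\mathrm T}d_{k-1},$$

and Ma and Wang take

$$\delta_k=\mu\|d_{k-1}\|\|y_{k-1}\|+\max\{\delta_k^{\rm PRP},\delta_k^{\rm HS},\delta_k^{\rm LS}\},\qquad\mu>0.\tag{1.3}$$

Their proof uses only the first term of (1.3), and their bound on $\|d_k\|/\|h_k\|$ grows like $\mu^{-2}$ as $\mu\to0$. The maximum, which gives the method its name, could be replaced by any positive number. We therefore ask: *does the hybrid guarantee convergence by itself, and which of its three members are needed?*

The table gives the answer for $\delta_k=\max_{j\in J}\delta_k^j$. "Yes" means that the algorithm is well defined and converges on every solvable problem of the class.

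| $J$ | Continuous monotone | Lipschitz and strongly monotone |
|---|---|---|
| any set containing LS | Yes (Theorem 1) | Yes (Theorem 1) |
| {PRP, HS} | No (Theorem 4) | Yes (Theorem 2) |
| {PRP} | No (Theorem 3) | No (Theorem 3) |
| {HS} | No (Theorem 4) | No: division by zero (Theorem 3) |

Apart from the division by zero, every failure is an infinite run that converges to a non-solution. The first row follows from the sufficient condition

$$|\delta_k|\ge c\sqrt{\delta_k^{\rm PRP}\delta_k^{\rm LS}}\quad\text{for all }k\ge1\text{ and some }c>0.\tag{1.4}$$

Theorem 3 shows that the weight $1/2$ of LS in this mean cannot be lowered. To our knowledge, neither this threshold nor the classification has appeared before.

## 2. Description of the algorithm

We keep the line search and the update of [1]. The step size $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which $z=x_k+\alpha d_k$ satisfies

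$$h(z)\ne0,\qquad -h(z)^{\mathrm T}d_k\ge\sigma\alpha\|h(z)\|\|d_k\|^2.\tag{2.1}$$

We have added the condition $h(z)\neq0$ so that the update is always defined. It has no effect on the counterexamples.

**Algorithm 1**

*Input:* $x_0\in H$, parameters $\beta,\sigma>0$, $\rho,\hat t\in(0,1)$, $\gamma\in(0,2)$, and a rule for $\delta_k$.

For $k=0,1,\dots$:

1. Stop if $h_k=0$. Otherwise compute $d_k$ by (1.2).
2. Compute $\alpha_k$ by (2.1), and set $z_k=x_k+\alpha_kd_k$.
3. With $P_H$ the projection onto $H$, set
$$x_{k+1}=P_H[x_k-\gamma\chi_kh(z_k)],\qquad\chi_k=\frac{h(z_k)^{\mathrm T}(x_k-z_k)}{\|h(z_k)\|^2}.$$

The parameters are arbitrary but fixed throughout. In the infinite runs of Sections 4 and 5, $\|h_k\|$ and $\|h(z_k)\|$ stay bounded away from zero. Hence a sufficiently small positive stopping tolerance is never met either.

## 3. Analysis of algorithmic properties

### 3.1. Properties of search direction

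Let $\delta_k$ be any nonzero numbers. We describe the direction by

$$D_k=-h_k^{\mathrm T}d_k,\quad e_k=\frac{d_k}{\|d_k\|},\quad\phi_k=-h_k^{\mathrm T}e_k,\quad q_k=\frac{D_k}{\|h_k\|^2},\quad m_k=\frac{\|d_k\|}{\sqrt{D_k}}.$$

Thus $q_k=\delta_{k+1}^{\rm LS}/\delta_{k+1}^{\rm PRP}$ and $q_0=m_0=1$. For $k\ge1$, put $\phi_k'=-h_k^{\mathrm T}e_{k-1}$ and

$$\tau_k=-\frac{h_k^{\mathrm T}d_{k-1}}{\delta_k}=\frac{\phi_k'}{\phi_{k-1}}\frac{D_{k-1}}{\delta_k},\qquad b_k=-\tau_ky_{k-1},\qquad B_k=\frac{\|b_k\|}{\|h_k\|}.\tag{3.1}$$

The first inequality below is the sufficient descent property of [1, 7, 8]. The key estimate is (3.3): measured by $m_k$, the direction grows only linearly in $d_{k-1}$.

**Lemma 1.** *Let $a_1=1-(1+\hat t)^2/4$. Then*

$$D_k\ge a_1\|h_k\|^2,\qquad a_1\|h_k\|\le\|d_k\|\le m_k^2\|h_k\|,\qquad\phi_k\ge\sqrt{a_1}\,\|h_k\|/m_k.\tag{3.2}$$

*For $k\ge1$, we have $(B_k-1)^2\le q_k\le(B_k+1)^2$ and*

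$$m_k\le\sqrt2\left(1+\frac{\|y_{k-1}\|\|d_{k-1}\|}{|\delta_k|}\right).\tag{3.3}$$

*Proof.* The case $k=0$ is clear. For $k\ge1$, formula (1.2) reads

$$d_k=-(h_k-t_kb_k)+\frac{(h_k-b_k)^{\mathrm T}y_{k-1}}{\delta_k}d_{k-1}.\tag{3.4}$$

Multiplying by $-h_k^{\mathrm T}$ gives

$$D_k=\|h_k\|^2-(1+t_k)h_k^{\mathrm T}b_k+\|b_k\|^2=\frac{1+t_k}2\|h_k-b_k\|^2+\frac{1-t_k}2\left(\|h_k\|^2+\|b_k\|^2\right).$$

The first expression yields $D_k\ge a_1\|h_k\|^2$ and the bounds on $q_k$. The rest of (3.2) follows from $D_k\le\|h_k\|\|d_k\|$ and $\phi_k=\sqrt{D_k}/m_k$.

The second expression yields $\|h_k-b_k\|^2\le2D_k$. By convexity it also yields

$$\|h_k-t_kb_k\|^2\le t_k\|h_k-b_k\|^2+(1-t_k)\|h_k\|^2\le2D_k.$$

Inserting these two bounds in (3.4) proves (3.3). □

The next lemma shows that a large $B_k$ almost freezes the direction.

**Lemma 2.** *Suppose that $\phi_k'>0$ and $B_k\ge4$. Then $e_k$ is a linear combination of $e_{k-1}$ and $t_kb_k-h_k$ with positive coefficients. With absolute implied constants,*

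$$\|e_k-e_{k-1}\|=O\!\left(\frac{\phi_k'}{\|b_k\|}\right),\qquad\frac{\phi_k}{\phi_k'}=1-t_k\frac{h_k^{\mathrm T}b_k}{\|b_k\|^2}+O\!\left(\frac1{B_k^2}+\frac{\phi_k'}{\|b_k\|}\right).\tag{3.5}$$

*In particular, $\phi_k/\phi_k'=1+O(1/B_k)$.*

*Proof.* Let $E=\|b_k\|^2-h_k^{\mathrm T}b_k\ge\frac34\|b_k\|^2$. Since $y_{k-1}/\delta_k=b_k/(h_k^{\mathrm T}d_{k-1})$, formula (3.4) becomes

$$d_k=\frac E{\phi_k'}(e_{k-1}+w),\qquad w=\frac{\phi_k'}E(t_kb_k-h_k).$$

As $\phi_k'\le\|h_k\|$, we have $\|w\|\le\frac53\phi_k'/\|b_k\|\le\frac5{12}$. This gives the first estimate. The second follows from

$$\frac{\phi_k}{\phi_k'}=\frac{1-(t_kh_k^{\mathrm T}b_k-\|h_k\|^2)/E}{\|e_{k-1}+w\|}.\qquad\square$$

### 3.2. Properties of convergence

A run that stops has found a solution, so we consider infinite runs. We make the assumptions of [1]:

(S1) Problem (1.1) has a solution $x_*$.

(S2) The mapping $h$ is continuous and monotone on $\mathbb R^n$.

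Let $\mathcal B$ be the closed ball with center $x_*$ and radius $\|x_0-x_*\|+1/(\sigma\rho)$. Put

$$\ell_k=\alpha_k\|d_k\|,\qquad\lambda_k=\chi_k\|h(z_k)\|,\qquad z_k'=x_k+\rho^{-1}\ell_ke_k.$$

The following lemma is the standard argument of [1, 2], arranged so that it needs no upper bound on $\|d_k\|$.

**Lemma 3.** *Under (S1) and (S2), the following statements hold.*

(i) *The line search terminates, the points $x_k,z_k,z_k'$ lie in $\mathcal B$, and*

$$\sigma\ell_k^2\le\lambda_k\le\ell_k\phi_k/\|h(z_k)\|,\qquad\|s_k\|\le\gamma\lambda_k,\tag{3.6}$$

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\gamma(2-\gamma)\lambda_k^2-2\gamma\chi_kh(z_k)^{\mathrm T}(z_k-x_*).\tag{3.7}$$

*Consequently $\sum\|s_k\|^2<\infty$, $\sum\ell_k^4<\infty$ and $y_k\to0$.*

(ii) *For each $k$, either $\ell_k=\beta\|d_k\|$, or $\phi_k\le\|h(z_k')-h_k\|+\sigma\rho^{-1}\ell_k\|h(z_k')\|$.*

(iii) *Either $x_k$ converges to a solution, or $\inf_k\|h_k\|>0$ and $\phi_k\to0$.*

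*Proof.* (i) Since $D_k>0$, condition (2.1) holds for small $\alpha$. It implies $\ell_k\le1/\sigma$ and $\lambda_k\ge\sigma\ell_k^2$. Monotonicity gives $-h(z_k)^{\mathrm T}e_k\le\phi_k$, which is the upper bound on $\lambda_k$.

Nonexpansiveness of $P_H$ gives the bound on $\|s_k\|$ and, after expanding the square, (3.7). Moreover $h(z_k)^{\mathrm T}(z_k-x_*)\ge0$. So the points stay in $\mathcal B$ and $\sum\lambda_k^2<\infty$. Finally, $y_k\to0$ because $h$ is uniformly continuous on $\mathcal B$.

(ii) If $\alpha_k<\beta$, then $z_k'$ was rejected, so $-h(z_k')^{\mathrm T}e_k\le\sigma\rho^{-1}\ell_k\|h(z_k')\|$.

(iii) If $\inf\|h_k\|=0$, some cluster point is a solution. Applying (3.7) to that point shows that the whole sequence converges to it. Otherwise $\|d_k\|$ is bounded away from zero while $\ell_k\to0$. The second alternative of (ii) then holds for large $k$, and $\phi_k\to0$. □

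We can now prove convergence without damping. The counting in part (ii) is in the spirit of the analysis of BFGS by Byrd and Nocedal [13].

**Theorem 1.** *Assume (S1), (S2) and (1.4).*

(i) *The sequence $\{x_k\}$ converges to a solution of (1.1).*

(ii) *Suppose also that $h$ is Hölder continuous on $\mathcal B$ with exponent $\nu\in(0,1]$, and let $0<\epsilon\le1/2$. Then $\|h_k\|\le\epsilon$ is reached within $O(\epsilon^{-4/\nu})$ iterations and $O(\epsilon^{-4/\nu}\log(1/\epsilon))$ evaluations of $h$. All but $O(\epsilon^{-2/\nu})$ of these iterations satisfy $\|d_k\|\le8\|h_k\|$. The constants depend only on $c$, $\nu$, the Hölder constant, $\|x_0-x_*\|$ and the parameters.*

*Proof.* Condition (1.4) says that $|\delta_k|\ge c\|h_{k-1}\|\sqrt{D_{k-1}}$. Hence (3.3) gives

$$m_k\le\sqrt2+\zeta_km_{k-1},\qquad\zeta_k=\frac{\sqrt2\,\|y_{k-1}\|}{c\|h_{k-1}\|}.\tag{3.8}$$

(i) If $\inf\|h_k\|>0$, then $\zeta_k\to0$, so $\{m_k\}$ is bounded. By (3.2), $\inf\phi_k>0$. This excludes the second alternative of Lemma 3(iii).

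(ii) Let $K$ be the first index with $\|h_K\|\le\epsilon$. Call $k<K$ *bad* if $m_k>2\sqrt2$, and *good* otherwise. Put $M_k=\max\{m_k,2\sqrt2\}$.

At a good index $k\geq 1$ we have $M_k\le M_{k-1}$. At a bad index, (3.8) gives $M_k\le2\zeta_kM_{k-1}$. Using $\log u\le\frac\nu2(u^{2/\nu}-1)$, we obtain for every $j<K$

$$0\le\log\frac{M_j}{M_0}\le\frac\nu2\sum_{k\le j,\ k\text{ bad}}\left((2\zeta_k)^{2/\nu}-1\right).$$

Hölder continuity and Lemma 3(i) give $\sum_{1\le k<K}(2\zeta_k)^{2/\nu}=O(\epsilon^{-2/\nu})$. Therefore both the number of bad indices and $\max_{j<K}\log M_j$ are $O(\epsilon^{-2/\nu})$.

By (3.2) and Lemma 3(ii), $\ell_k$ is at least a constant multiple of $(\epsilon/M_k)^{1/\nu}$ for $k<K$. Since $\sum\ell_k^4$ is bounded, there are $O(\epsilon^{-4/\nu})$ good indices. At each of them, (3.2) gives $\|d_k\|\le8\|h_k\|$.

Finally, $\|d_k\|=O(M_k^2)$, so iteration $k$ uses $O(\log(M_k/\epsilon))$ trials. Summing separately over good and bad indices gives the evaluation bound. □

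Since $q_k\ge a_1$, any rule with $\delta_k\ge\delta_k^{\rm LS}$ satisfies (1.4) with $c=\sqrt{a_1}$. Thus Theorem 1 covers (1.3) for all $\mu\ge0$, with constants independent of $\mu$. For the same reason it covers

$$\delta_k=(\delta_k^{\rm PRP})^{1-p}(\delta_k^{\rm LS})^p\tag{3.9}$$

whenever $1/2\le p\le1$.

Without LS, convergence survives on a smaller class:

(S3) The mapping $h$ is locally Lipschitz, and $h(x)^{\mathrm T}(x-x_*)>0$ whenever $h(x)\ne0$.

The inequality in (S3) holds for strictly monotone mappings and for gradients of convex functions.

**Theorem 2.** *Assume (S1)–(S3), and let $\delta_k=\max\{\delta_k^{\rm PRP},\delta_k^{\rm HS}\}$. Then $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* Suppose not. By Lemma 3, $\inf\|h_k\|>0$, $\phi_k\to0$ and $\ell_k\to0$. All statements below concern large $k$.

The numbers $\|h(z_k)\|$ are bounded away from zero. By (S3) and compactness, so are the numbers $h(z_k)^{\mathrm T}(z_k-x_*)$. Hence (3.7) gives $\sum\chi_k<\infty$, and Lipschitz continuity on $\mathcal B$ gives $\sum\|y_k\|<\infty$.

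By (3.6), $\|y_k\|=O(\ell_k\phi_k)$, so $\phi_{k+1}'/\phi_k\to1$. Since $\delta_{k+1}\ge\delta_{k+1}^{\rm PRP}$, formula (3.1) gives $0<\tau_{k+1}\le2q_k$. Therefore

$$B_{k+1}\le\varepsilon_k(1+B_k)^2,\qquad\varepsilon_k=\frac{2\|y_k\|}{\|h_{k+1}\|},\qquad\sum\varepsilon_k<\infty.\tag{3.10}$$

Suppose that $B_k\le C$ infinitely often, for some $C>0$. Then (3.10) gives $B_k\le C$ for all large $k$. So $\{q_k\}$ is bounded and (1.4) holds, contradicting Theorem 1.

Thus $B_k\to\infty$, and (3.10) gives

$$\frac1{B_k}\le2\sqrt{\frac{\varepsilon_k}{B_{k+1}}}\le2\varepsilon_k+\frac1{2B_{k+1}}.$$

Summation yields $\sum1/B_k<\infty$.

We now use $\delta_{k+1}\ge\delta_{k+1}^{\rm HS}$. As $\|y_k\|\le\|h_{k+1}\|$,

$$\phi_k-\phi_{k+1}'=e_k^{\mathrm T}y_k\le\frac{\delta_{k+1}}{\|d_k\|}=\frac{\phi_{k+1}'}{\tau_{k+1}}\le\frac{\phi_{k+1}'}{B_{k+1}}.$$

With Lemma 2, this gives $\phi_{k+1}\ge(1-C'/B_{k+1})\phi_k$ for a constant $C'$. The product of these factors is positive, which contradicts $\phi_k\to0$. □

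## 4. Counterexample for strongly monotone systems of equations

### 4.1. General setups

Let $H=\mathbb R^2$, $L=1/(2\sigma)$ and

$$F(x)=\frac1\beta\left(Sx-\binom L0\right),\qquad S=\begin{pmatrix}1/2&-1/2\\-1/2&1\end{pmatrix}\succ0.$$

For $h=F$ and $x_0=0$, we have $e_0=(1,0)$. The first trial point is $z_0=(L,0)$, with $F(z_0)=-\frac L{2\beta}(1,1)$. It satisfies (2.1) strictly, and the next iterate is $\hat x=\frac{\gamma L}2(1,1)$.

We add a penalty that is inactive at $0$ and $z_0$. For $\kappa>0$ and $0<\varepsilon\le r$, put

$$w_\pm=(\pm\kappa,1),\qquad\omega_+(x)=2r+w_+^{\mathrm T}(x-\hat x),\qquad\omega_-(x)=r+\varepsilon+w_-^{\mathrm T}(x-\hat x).$$

As $\kappa,r\to0$, the values of $\omega_\pm$ at $0$ and $z_0$ tend to $-\gamma L/2$. Fix $\kappa$ and $r$ so that these values are negative for all $\varepsilon\le r$. For $\Lambda\ge0$, define

$$h(x)=F(x)+\Lambda\big(\max\{\omega_+(x),0\}\,w_++2\max\{\omega_-(x),0\}\,w_-\big).\tag{4.1}$$

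This is the gradient of a strongly convex piecewise quadratic function. It is Lipschitz and strongly monotone, and it has a unique zero. The start $x_0=0$ still gives $x_1=\hat x$.

### 4.2. Behaviour of the iterates

We write $u\asymp v$ when $u/v$ lies between two positive constants.

**Theorem 3.** (i) *Let $\delta_k$ be given by (3.9) with $0\le p<1/2$. For suitable $\varepsilon$ and $\Lambda$, Algorithm 1 applied to (4.1) converges to a point $\bar x$ with $h(\bar x)\ne0$ from every $x_0$ in a neighborhood of $0$.*

(ii) *For $\Lambda=0$ and $x_0=0$, we have $h_1\ne0$ and $\delta_1^{\rm HS}=0$.*

*Proof.* Part (ii) holds because $y_0=S\hat x/\beta$ is orthogonal to $d_0=-h_0$.

For (i), we take $\varepsilon$ small and then $\Lambda$ large. Implied constants are independent of $k$, $\varepsilon$ and $\Lambda$. Put $f=h/\Lambda$, $\varphi_k=\phi_k/\Lambda$ and $\varphi_k'=\phi_k'/\Lambda$.

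On a fixed ball about $\hat x$, the mapping $f$ is affine with Jacobian $A=A_0+S/(\beta\Lambda)$, where $A_0=w_+w_+^{\mathrm T}+2w_-w_-^{\mathrm T}\succ0$. With $\hat e=(1,0)$, we have

$$f(\hat x)=(-2\kappa\varepsilon,\ 4r+2\varepsilon)+O(1/\Lambda),\qquad\hat e^{\mathrm T}A_0\binom0{4r}=-4\kappa r.$$

So there is a constant $\varrho>0$ such that $f$ is affine for $\|z-\hat x\|\le2\varrho$, and on that ball

$$r\le\|f(z)\|\le5r,\qquad e^{\mathrm T}Af(z)\le-\kappa r\quad\text{whenever }\|e-\hat e\|\le\varrho.\tag{4.2}$$

Set $R=8/(1-2p)$. We prove by induction that, for $k\ge1$,

$$\|x_k-\hat x\|<\varrho,\qquad\|e_k-\hat e\|<\varrho,\qquad\varphi_k<3\kappa\varepsilon,\qquad q_k>\varphi_k^{-R}.\tag{4.3}$$

First let $x_0=0$, and let $\Lambda\to\infty$ with $\varepsilon$ fixed. The vector $h_0$ does not change, while $\varphi_1'\to2\kappa\varepsilon$ and $\|y_0\|/\|h_1\|\to1$. Since $\tau_1=\Lambda\varphi_1'/\|h_0\|$, we get $B_1\to\infty$. Lemmas 1 and 2 give $q_1\to\infty$, $e_1\to\hat e$ and $\varphi_1\to2\kappa\varepsilon$.

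Hence, for large $\Lambda$, (4.3) holds at $k=1$ even with $\varrho/2$ in place of $\varrho$. The pair $(x_1,d_1)$ depends continuously on $x_0$ near $0$, so the same is true for nearby starting points.

Now assume (4.3) up to index $k$. The function $\ell\mapsto-f(x_k+\ell e_k)^{\mathrm T}e_k$ is nonincreasing, and equals $\varphi_k-\ell e_k^{\mathrm T}Ae_k$ for $\ell\le\varrho$. Therefore trial lengths above $\varphi_k/\lambda_{\min}(A_0)$ are rejected, and those below $\varphi_k/(\|A\|+5\sigma r)$ are accepted. The first trial length is at least $\beta a_1\Lambda r\ge1$. Thus $\ell_k\asymp\varphi_k$, and (3.6) gives $\lambda_k\asymp\varphi_k^2$.

Since $y_k/\Lambda=-\gamma\lambda_kAf(z_k)/\|f(z_k)\|$, the bounds (4.2) yield

$$\|y_k\|/\Lambda\asymp\varphi_k^2,\qquad\varphi_k-\varphi_{k+1}'=e_k^{\mathrm T}y_k/\Lambda\asymp\varphi_k^2.$$

By (3.1) and (3.9),

$$B_{k+1}\asymp q_k^{1-p}\varphi_k^2\ge\varphi_k^{-R/2-2}\ge\varphi_k^{-6}.$$

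Lemma 2 therefore gives

$$\varphi_k-\varphi_{k+1}\asymp\varphi_k^2,\qquad\|x_{k+1}-x_k\|+\|e_{k+1}-e_k\|=O(\varphi_k-\varphi_{k+1}).\tag{4.4}$$

By Lemma 1, $q_{k+1}$ is at least a constant multiple of $\varphi_k^{-R-4}$. This exceeds $\varphi_{k+1}^{-R}$ when $\varepsilon$ is small. The bounds (4.4) telescope, so the total movement of $x_j$ and $e_j$ for $1\le j\le k+1$ is $O(\varepsilon)<\varrho/2$. This completes the induction.

By (4.4), $\{x_k\}$ converges to some $\bar x$. By (4.2), $\|h(\bar x)\|\ge\Lambda r$. □

## 5. Counterexample for continuous monotone systems of equations

### 5.1. General setups

By Theorem 2, a mapping like (4.1) cannot defeat the PRP-HS maximum. We shall prescribe a whole run and then interpolate it. The interpolation lemma is a strict version of classical arguments of Minty [14] and Kirszbraun [15]. We use Kirszbraun's theorem: a 1-Lipschitz mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^n$.

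**Lemma 4.** *Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$ be nonempty and compact, with $(g-g')^{\mathrm T}(x-x')>0$ for all distinct $(x,g),(x',g')\in\Gamma$. Then $\Gamma$ lies in the graph of a strictly monotone homeomorphism of $\mathbb R^n$.*

*Proof.* Call a mapping *strict* if it strictly decreases the distance between any two distinct points. The formula $T(x+g)=x-g$ defines a strict mapping on the compact set $C=\{x+g:(x,g)\in\Gamma\}$.

We first extend $T$ strictly to one point $a\notin C$. Let $u$ minimize $\max_{c\in C}\|u-T(c)\|/\|a-c\|$, and suppose that the minimum is at least $1$. Then $u=\sum\theta_iT(c_i)$ is a convex combination over distinct points $c_i$ attaining the maximum. Otherwise a small move toward the convex hull of the images of all such points would lower the maximum. At least two weights are positive, since $u\ne T(c_i)$. Hence

$$\sum_i\theta_i\|u-T(c_i)\|^2=\frac12\sum_{i,j}\theta_i\theta_j\|T(c_i)-T(c_j)\|^2<\frac12\sum_{i,j}\theta_i\theta_j\|c_i-c_j\|^2\le\sum_i\theta_i\|a-c_i\|^2,$$

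a contradiction. So $T(a)=u$ is a strict extension.

Given $a\ne a'$, extend $T$ strictly to both points, apply Kirszbraun's theorem, and project the values onto a fixed ball containing $T(C)$. The resulting 1-Lipschitz extension strictly decreases the distance of all pairs near $(a,a')$. Countably many such extensions $T_1,T_2,\dots$ cover all pairs of distinct points. Thus $\bar T=\sum2^{-j}T_j$ is a bounded strict extension.

The mappings $U_\pm=(I\pm\bar T)/2$ are continuous, injective and proper. They are surjective by Brouwer's theorem, and hence are homeomorphisms. The required mapping is $U_-\circ U_+^{-1}$. □

### 5.2. Construction of the run

**Theorem 4.** *Let $\delta_k=\max\{\delta_k^{\rm PRP},\delta_k^{\rm HS}\}$, or let $\delta_k=\delta_k^{\rm HS}$. In either case there are a strictly monotone homeomorphism $h$ of $\mathbb R^3$ and a point $x_0$ with the following property. Algorithm 1 with $H=\mathbb R^3$ has $\delta_k>0$ for all $k$, and it converges to a point $\bar x$ with $h(\bar x)\ne0$.*

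Such an $h$ has exactly one zero, so (S1) and (S2) hold. The run alternates two kinds of steps. One moves the residual sideways to keep $B_k$ large. The other uses the third term of (1.2) to reduce $\phi_k$.

*Proof.* Put $\iota=0$ for the first rule and $\iota=1$ for the second. Let $N$ be large and $n_k=N+k$. Implied constants are independent of $N$ and $k$. We first construct vectors $h_k$ and $d_k$ obeying (1.2) with $t_k=\hat t$. The points $x_k$ are chosen afterwards.

*Step 1: The residuals.* Let

$$e_0=(0,0,1),\qquad h_0=-N^{-4}(\iota+N^{-1})e_0,\qquad h_1=(1,0,-N^{-4}).$$

For both rules, $\delta_1>0$, $\tau_1=N$ and $\phi_1'=N^{-4}$. Lemmas 1 and 2 give $q_1\asymp N^2$, $\|e_1-e_0\|=O(N^{-5})$ and $n_1^4\phi_1=1+O(1/N)$.

Complete each unit vector $e$ with $\|e-e_0\|\le1$ to an orthonormal basis $(\mathbf i,\mathbf j,e)$ that depends smoothly on $e$ and is the standard basis at $e_0$. In the basis belonging to $e_k$, write

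$$h_k=X_k\mathbf i_k+Y_k\mathbf j_k-\phi_ke_k.$$

For $k\ge1$, define $h_{k+1}=h_k+y_k$ by

$$y_k=-\xi_k\mathbf i_k+\eta_k\mathbf j_k+\frac{\iota\phi_k}{1+q_k}e_k,\qquad(\xi_k,\eta_k)=\begin{cases}\big(n_k^{-5/4},\ \pm n_k^{-3/4}-Y_k\big),&k\text{ odd},\\[2pt]\big(\hat t\,n_k/(40q_k),\ 0\big),&k\text{ even}.\end{cases}$$

The sign is chosen so that $|\eta_k|=n_k^{-3/4}+|Y_k|$.

If $\iota=0$, then $\delta_{k+1}^{\rm HS}=0$ and $\delta_{k+1}=\|h_k\|^2$. If $\iota=1$, then $\delta_{k+1}=D_k/(1+q_k)$. In both cases

$$\delta_{k+1}>0,\qquad0<\phi_{k+1}'\le\phi_k,\qquad b_{k+1}=-q_ky_k.$$

*Step 2: Estimates.* We claim that, for $k\ge1$,

$$\tfrac12\le X_k\le\tfrac32,\qquad|Y_k|\le2n_k^{-3/4},\qquad\phi_k\le2n_k^{-4},\qquad\|e_k-e_0\|\le\tfrac12.\tag{5.1}$$

This holds for $k=1$. Assume it up to index $k$. Applying Lemma 1 successively for $j=1,\dots,k$ gives $\|h_{j+1}\|\asymp1$ and

$$\begin{aligned}
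j\text{ odd}:&\quad q_j\asymp n_j^2,&&\xi_j=n_j^{-5/4},&&\|b_{j+1}\|\asymp n_j^{5/4};\\
j\text{ even}:&\quad q_j\asymp n_j^{5/2},&&\xi_j\asymp n_j^{-3/2},&&\|b_{j+1}\|=\hat t\,n_j/40+O(n_j^{-4}).
\end{aligned}\tag{5.2}$$

The last estimate does not depend on the size of $q_j$, so the constants do not accumulate. Moreover,

$$h_{j+1}^{\mathrm T}b_{j+1}\ge q_j\big(\xi_j(X_j-\xi_j)-\eta_j(Y_j+\eta_j)\big)\ge q_j\xi_j/3.$$

Now apply (3.5). It gives $\|e_{j+1}-e_j\|=O(n_j^{-5})$. For odd $j$, the negative term in (3.5) has size at least a constant multiple of $n_j^{-7/4}$, and the error is $O(n_j^{-5/2})$. Hence $\phi_{j+1}\le\phi_j$. For even $j$, it gives

$$\phi_{j+1}\le\left(1-\frac{40}{3n_j}+O(n_j^{-2})\right)\phi_j\le\left(1-\frac{10}{n_j}\right)\phi_j.$$

Thus $n_j^4\phi_j$ decreases over any two consecutive steps, which proves the third bound in (5.1) at $k+1$.

The other three bounds follow from $\sum_j\|e_{j+1}-e_j\|=O(N^{-4})$, $\sum_j\xi_j=O(N^{-1/4})$ and

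$$X_{j+1}=X_j-\xi_j+O(n_j^{-5}),\qquad Y_{j+1}=Y_j+\eta_j+O(n_j^{-5}).$$

This proves (5.1). The same estimates show that $h_k$ converges to a vector $\bar h\ne0$, and that $h_k=(1,0,0)+O(N^{-1/4})$ for all $k\ge1$.

*Step 3: Two separation properties.* For $k\ge1$, let $v_k=h_k+\phi_ke_k$, the projection of $h_k$ onto $e_k^\perp$. For $k\ge0$, let $G_k$ be the convex hull of the compact set $\{h_j,v_j:j>k\}\cup\{\bar h\}$. We claim that

$$g^{\mathrm T}e_k<0\quad\text{and}\quad(h_k-g)^{\mathrm T}v_k>0\qquad(k\ge1,\ g\in G_k).\tag{5.3}$$

For $j\ge k$, the bases with indices $j$ and $k$ differ by $O(n_k^{-4})$. So every $g\in G_{k-1}$ satisfies $g^{\mathrm T}\mathbf i_k\ge1/3$, $g^{\mathrm T}\mathbf j_k=O(n_k^{-3/4})$ and $g^{\mathrm T}e_k=O(n_k^{-4})$. By (5.2),

$$-g^{\mathrm T}y_k\ge\xi_k/4\qquad(g\in G_{k-1}).\tag{5.4}$$

Taking $g=h_k$ and $g=h_{k+1}$ and adding, we get $\|h_k\|^2-\|h_{k+1}\|^2\ge\xi_k/2>\phi_k^2$. Consequently $\|g\|\le\|h_{k+1}\|<\|v_k\|$ on $G_k$. Since $h_k^{\mathrm T}v_k=\|v_k\|^2$, the second inequality in (5.3) follows.

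By (5.2) and (5.4), we also have

$$g^{\mathrm T}(\hat t\,b_{k+1}-h_{k+1})\ge\hat t\,q_k\xi_k/4-O(1)>0\qquad(g\in G_k).$$

By the first assertion of Lemma 2, for such $g$ the inequality $g^{\mathrm T}e_{k+1}\le0$ implies $g^{\mathrm T}e_k<0$.

If $g\in\{h_j,v_j\}$, then $g^{\mathrm T}e_j\le0$, and backward induction gives $g^{\mathrm T}e_k<0$ for $1\le k<j$. Passing to the limit gives $\bar h^{\mathrm T}e_{k+1}\le0$, and hence $\bar h^{\mathrm T}e_k<0$. This proves (5.3).

*Step 4: The values at the trial points.* For numbers $0<\psi_k<\phi_k$, put

$$u_0=-\psi_0(1,0,1),\qquad u_k=v_k-\psi_ke_k\ \ (k\ge1),\qquad\pi_k=\gamma\psi_ku_k/\|u_k\|^2.$$

Then $u_k^{\mathrm T}e_k=-\psi_k$ and $\|\pi_k\|<2$. For $k\ge1$, the vector $u_k$ lies between $h_k$ and $v_k$, so $u_k\in G_{k-1}$.

For $k\ge1$, (5.3) and compactness allow us to choose $\psi_k$ so small that, for all $g\in G_k$,

$$(h_k-g)^{\mathrm T}\pi_k>0,\qquad(u_k-g)^{\mathrm T}(\pi_k+e_k)>0,\qquad(v_k-g)^{\mathrm T}(\pi_k+\rho^{-1}e_k)>0.\tag{5.5}$$

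For $k=0$, take $\psi_0=\phi_0/2$. Then $\pi_0=-\frac\gamma2(1,0,1)$. The first two expressions in (5.5) equal $\gamma/2+O(N^{-1/4})$, so they are positive as well.

*Step 5: The points.* Let $x_0=0$. Given a length $\ell_k>0$, put

$$z_k=x_k+\ell_ke_k,\qquad z_k'=x_k+\rho^{-1}\ell_ke_k,\qquad x_{k+1}=x_k-\ell_k\pi_k.$$

The *pairs of level $k$* are $(x_k,h_k)$, $(z_k,u_k)$ and, if $k\ge1$, $(z_k',v_k)$. They are strictly monotone among themselves, because $-\phi_k<-\psi_k<0$. By (5.5), there is $r_k>0$ such that every pair $(x,u)$ of level $k$ satisfies

$$(u-g)^{\mathrm T}(x-x')>0\qquad\text{whenever }g\in G_k\text{ and }\|x'-x_{k+1}\|\le r_k.\tag{5.6}$$

Take $\ell_0=\beta\|d_0\|$. For $k=1,2,\dots$, choose $\ell_k\in\{\beta\rho^i\|d_k\|:i\ge1\}$ so small that

$$\sigma\ell_k\|u_k\|<\psi_k,\qquad2\ell_k\le(1-\hat t)\|y_k\|,\qquad(2+\rho^{-1})\ell_k\le2^{-k}\min_{j<k}r_j.\tag{5.7}$$

The first two conditions also hold for $k=0$ when $N$ is large.

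By the third condition, $x_k$ converges to a point $\bar x$. Both $\bar x$ and all points of levels above $k$ lie within $r_k$ of $x_{k+1}$. The set consisting of all the pairs and $(\bar x,\bar h)$ is compact, and it is strictly monotone by (5.6). Let $h$ be the homeomorphism that Lemma 4 provides for this set.

It remains to check that Algorithm 1 follows this run. The point $z_k$ satisfies (2.1) by the first condition in (5.7). For $k=0$ it is the first trial. For $k\ge1$, the point $z_k'$ is rejected because $v_k^{\mathrm T}e_k=0$, and all longer trials are rejected by monotonicity.

The update is therefore $x_k-\gamma\chi_ku_k=x_k-\ell_k\pi_k$. The second condition in (5.7) gives $\|s_k\|\le(1-\hat t)\|y_k\|$, so $t_{k+1}=\hat t$, as assumed. By induction the algorithm generates $\{x_k\}$, and $h(\bar x)=\bar h\ne0$. □

## 6. Conclusions

For $0<\hat t<1$, the hybrid PRP-HS-LS projection algorithm needs no damping to converge on solvable continuous monotone equations. The LS denominator is both necessary and sufficient for this among the seven undamped maxima. Its geometric mean with the PRP denominator already suffices, and no smaller LS weight does. Hybridization also has a provable benefit without LS: under (S3), the PRP-HS maximum converges although each of its members can fail.

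We have not determined whether Theorem 2 holds for all locally Lipschitz monotone mappings. For HS alone, the failure proved in the Lipschitz class is a division by zero rather than a stalled run. All results concern exact arithmetic, and we make no claim about the effect of damping on practical running times.
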